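# When Adaptive Momentum Accelerates the Inertial Block Proximal Linearized Method on Strongly Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the linear rate of Yang's inertial block proximal linearized method with two-phase adaptive momentum (IBPL⁺-TP) can be improved to an accelerated rate. We study strongly convex quadratics of arbitrary dimension, with large condition number $\kappa$ and relative accuracy $\varepsilon\le\kappa^{-3}$. We assume that the parameters are independent of $\kappa$ and that the two extrapolation parameters share a positive initial value and a growth factor larger than one. The constant step size $\sigma$ and the constant $\rho_1$ of the descent test are assumed to satisfy $\sigma\rho_1<1/2$.

For one block, the worst-case number of iterations has the optimal order $\sqrt\kappa\log(1/\varepsilon)$ when three conditions hold: (1) the second phase is switched off, (2) both momentum caps equal one, (3) $\sigma\rho_1\ge1/4$. If any of them fails, the order is $\kappa\log(1/\varepsilon)$, as for gradient descent. For two or more blocks, we prove a lower bound of order $\kappa\log(1/\varepsilon)$ for all these parameter choices.

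## 1 Introduction

In this paper, we study the worst-case speed of an inertial method for the problem

$$\min_x\; J(x)=H(x_1,\dots,x_N)+\sum_{i=1}^N F_i(x_i),\tag{1}$$

where $H$ is smooth and each $F_i$ is proper and lower semicontinuous.

The PALM method [2] solves Eq. (1) by cyclic proximal gradient steps. Its inertial versions [3, 4] tie the momentum to the step size. Other methods enlarge the momentum after a successful step and shrink it after a failure [5, 6]. Yang's IBPL⁺-TP method [1] belongs to this second group. It computes a trial point $x^+$ from two extrapolation points $y,z$ and accepts it if

$$J(x^+)\le J(x^k)-\rho_1\big(\|x^+-y\|^2+\|x^+-z\|^2\big).\tag{2}$$

In its first phase, the momentum may exceed one.

The experiments in [1] show large gains. However, on a strongly convex quadratic with one block, the rate in [1, Theorem 6] gives $O(\kappa\log(1/\varepsilon))$ iterations, which gradient descent already achieves.

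Earlier work on restarts does not decide whether this bound can be improved. O'Donoghue and Candès [7] introduced function and gradient restart tests. They argued for an accelerated rate on quadratics by retaining only the slowest eigenmode. Liang, Luo and Schönlieb [8] combined unit momentum with gradient restart and observed fast convergence. Bao, Chen, Li and Shen [9] proved global linear convergence under gradient restart.

The closest negative result is due to Bao, Chen, Li and Sun [10]. They constructed strongly convex, nonquadratic functions on which gradient restart of Nesterov's method never occurs. On the positive side, the schemes in [11, 12] are accelerated without knowing $\kappa$, also beyond quadratics, but they compare progress over whole runs of iterations. To our knowledge, the worst-case complexity under the one-step test in Eq. (2) has not been determined, even on quadratics.

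### 1.1 Contributions

The following results hold under Assumption 1: constant step size, parameters independent of $\kappa$, a common initial momentum and growth factor, and $\sigma\rho_1<1/2$. We take $\kappa$ large and $\varepsilon\le\kappa^{-3}$.

(1) For one block, we prove an $\Omega(\kappa\log(1/\varepsilon))$ lower bound unless the second phase is off, both caps equal one and $\sigma\rho_1\ge1/4$. Equal caps above one already fail in dimension two. For unit caps, no second phase and $\sigma\rho_1<1/4$, we construct a quadratic in dimension $k+1$ on which the first $k$ iterations are all accepted and yet make slow progress.

(2) In the remaining case, we prove that $O(\sqrt\kappa\log(1/\varepsilon))$ iterations suffice on every strongly convex quadratic with one block. Thus the constant in the descent test has a sharp threshold at $\sigma\rho_1=1/4$.

(3) For two or more blocks, we prove the $\Omega(\kappa\log(1/\varepsilon))$ lower bound with no exceptional case.

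Describing hard quadratics by spectral measures is classical [13]. Our two-dimensional example follows the idea of the zigzag of steepest descent [14].

## 2 Notations and mathematical definitions

Table 1 lists the notation. The letters $c,C$ denote positive constants, and $q$ denotes a constant in $(0,1)$. They may change from line to line. These constants, and the meaning of "large $\kappa$", depend only on the parameters of the method. They never depend on $k$, $\varepsilon$ or the dimension.

**Table 1.** Notation.

| Notation | Definition |
|---|---|
| $\kappa$ | $L/\mu$ |
| $\sigma$ | the step size $1/(\gamma L)$, where $\gamma>1$ |
| $\varrho$ | $\sigma\rho_1$ |
| $h_0$ | $\sigma\mu=1/(\gamma\kappa)$ |
| $v^k$ | $x^k-x^{k-1}$ |
| $\lVert v\rVert_M^2$ | $\langle Mv,v\rangle$ |

### 2.1 Symbol definition

**Definition 1.** The class $\mathcal Q_N(\kappa)$ consists of the instances of Eq. (1), in any finite dimension, with $F_i=0$ and

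$$J(x)=J^*+\tfrac12\langle A(x-x^*),x-x^*\rangle,\qquad A\succeq\mu I,\qquad A_{ii}\preceq LI\quad(1\le i\le N).$$

We translate so that $x^*=0$, and put $M=\sigma A$ and $f(x)=\frac12\langle Mx,x\rangle$. For $N=1$, the spectrum of $M$ lies in $[h_0,1/\gamma]$. The bound $L$ can always be made exact by appending uncoupled coordinates that start at zero.

**Definition 2.** The complexity $K_N(\kappa,\varepsilon)$ is the least $k$ such that $f(x^k)\le\varepsilon f(x^0)$ for every instance in $\mathcal Q_N(\kappa)$ and every $x^0$.

**Definition 3.** Let $x$ have coordinates $\xi_i$ in an orthonormal eigenbasis of $M$, with eigenvalues $h_i$. The *energy measure* $E$ of $x$ puts mass $\frac12h_i\xi_i^2$ at $h_i$. Thus $f(p(M)x)=\int p^2\,dE$ for every real polynomial $p$.

### 2.2 Preliminaries for quadratic problems

**Proposition 1** (Gauss quadrature [15, Sections 3.3–3.4]). For a finite positive measure with infinite support in a compact interval, there is a positive measure on $k+1$ points of that interval with the same moments up to degree $2k+1$.

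**Proposition 2** ([16, Section 3.1]). For each $k$ and $\kappa>1$, there are an instance in $\mathcal Q_1(\kappa)$ and a point $x^0\ne0$ such that

$$f(p(M)x^0)\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2k}f(x^0)$$

for all polynomials $p$ of degree at most $k$ with $p(0)=1$.

The next identity follows by expansion.

**Proposition 3.** For real numbers with $y=x+bv$, $x^+=(1-h)y$ and $v^+=x^+-x$,

$$hx^2+b^2v^2-h(x^+)^2-(v^+)^2=hb^2v^2+h^2(1-h)y^2.\tag{3}$$

## 3 The IBPL⁺ and IBPL⁺-TP methods

We use the following assumption throughout.

**Assumption 1.** The parameters below are independent of $\kappa$ and are the same for all blocks.

(i) The step size is $\sigma=1/(\gamma L)$ with $\gamma>1$, and $0<\varrho<1/2$.

(ii) The extrapolation parameters start at $\alpha_0=\beta_0\in(0,1)$ and have a common growth factor $t>1$.

(iii) $\alpha_{\rm rapid},\beta_{\rm rapid},T\in[0,\infty)$ and $\alpha_{\max},\beta_{\max}\in[0,1)$.

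**Algorithm 1** (IBPL⁺-TP [1]). Set $x^{-1}=x^0$ and $(\bar\alpha,\bar\beta)=(\alpha_{\rm rapid},\beta_{\rm rapid})$. For $k=0,1,2,\dots$:

1. Put $z=x^k+\alpha_kv^k$ and $y=x^k+\beta_kv^k$.
2. For $i=1,\dots,N$, compute $x_i^+\in\operatorname{prox}_{\sigma F_i}\big(z_i-\sigma\nabla_iH(x^+_{<i},y_i,x^k_{>i})\big)$.
3. If Eq. (2) holds, *accept*: set $x^{k+1}=x^+$, $\alpha_{k+1}=\min\{t\alpha_k,\bar\alpha\}$ and $\beta_{k+1}=\min\{t\beta_k,\bar\beta\}$.
4. Otherwise *reject*: compute $x^{k+1}$ by step 2 with $y=z=x^k$, and set $\alpha_{k+1}=\alpha_k/t$ and $\beta_{k+1}=\beta_k/t$.
5. If $|J(x^{k+1})-J(x^k)|<T|J(x^0)|$, set $(\bar\alpha,\bar\beta)=(\alpha_{\max},\beta_{\max})$.

**Remark 1.** (i) We check the phase switch after every iteration, as the text of [1] intends. If $T=0$, the first phase never ends. IBPL⁺ is the case in which both phases have the same caps.

(ii) If $\varrho\ge1/2$ and $N=1$, even a plain gradient step fails Eq. (2) at every $x\ne0$. This is why we exclude that range.

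Until Section 5, we take $N=1$. The trial point is then $x^+=z-My$, and the test is Eq. (2) with $(f,\varrho)$ in place of $(J,\rho_1)$. The values $f(x^k)$ are nonincreasing.

An *epoch* consists of iteration $0$ or a rejected iteration, together with the accepted iterations that directly follow it. Every epoch begins with a gradient step.

Suppose that $T=0$ and both caps equal $b\ge1$. Then $\alpha_k=\beta_k$ for all $k$. For an epoch that begins at iteration $k$, put $b_j=\min\{t^{j-1}\beta_{k+1},b\}$ for $j\ge1$, and define

$$p_0=1,\qquad p_1=1-h,\qquad p_{j+1}=(1-h)\big(p_j+b_j(p_j-p_{j-1})\big),\tag{4}$$

$$m_j=p_j^2-\lambda p_{j+1}^2,\qquad \lambda=1+\frac{4\varrho h}{(1-h)^2}.\tag{5}$$

Since $1-h$ divides $p_{j+1}$, the function $m_j$ is a polynomial in $h$ of degree at most $2j+2$.

**Proposition 4.** In this setting, let $E$ be the energy measure of $x^k$.

(i) If iterations $k+1,\dots,k+j-1$ are accepted, then $x^{k+j}=p_j(M)x^k$, and iteration $k+j$ is accepted if and only if $\int m_j\,dE\ge0$. This holds for $j\ge1$, and also for $j=k=0$.

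(ii) $m_j(0)=0$ and $m_j'(0)\ge2-4\varrho>0$. If $b>1$, then $m_j'(0)\le Cb^j$.

(iii) Let $b=1$, and let $j_*$ be the number of indices $j\ge1$ with $b_j<1$. Write $h=\sin^2\psi$ with $0<\psi<\pi/2$, and put

$$\zeta=e^{i\psi}\cos\psi=\frac{1+e^{2i\psi}}2,\qquad a=p_{j_*}+i\,\frac{p_{j_*}\cos^2\psi-p_{j_*+1}}{\sin\psi\cos\psi}.$$

Then $a\ne0$, and for $j\ge0$,

$$2m_{j_*+j}=|a|^2\,d\,\cos^{2j}\psi+\operatorname{Re}\big(B\zeta^{2j}\big),\tag{6}$$

where

$$d=\frac{h(1-4\varrho-h)}{1-h},\qquad B=a^2(1-\lambda\zeta^2).$$

*Proof.* (i) We have $x^+=(I-M)y$, and the test reads $f(x^+)\le f(x)-2\varrho\|My\|^2$. Diagonalizing $M$ gives the claim.

(ii) Write $p_j=1-s_jh+O(h^2)$. Then $s_1-s_0=1$ and $s_{j+1}-s_j=1+b_j(s_j-s_{j-1})\ge1$. The claims follow from $m_j'(0)=2(s_{j+1}-s_j)-4\varrho$.

(iii) With $b_j=1$, the characteristic roots of Eq. (4) are $\zeta$ and $\bar\zeta$. The formula $p_{j_*+j}=\operatorname{Re}(a\zeta^j)$ holds for $j=0,1$, and hence for all $j\ge0$. If $a=0$, running Eq. (4) backwards gives $p_0=0$, which is false. Finally, use $2(\operatorname{Re}u)^2=|u|^2+\operatorname{Re}u^2$ and $1-\lambda\cos^2\psi=d$. ∎

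## 4 Convergence analysis

In this section, we determine the order of $K_1(\kappa,\varepsilon)$. Table 2 lists the cases. When $T=0$, we write $\bar\alpha,\bar\beta$ for the caps, which never change.

**Table 2.** The cases for one block.

| Parameters | Order of $K_1/\log(1/\varepsilon)$ | Main step |
|---|---|---|
| $T>0$ | $\kappa$ | Theorem 1 |
| $T=0$, and $\bar\alpha<1$ or $\bar\alpha\ne\bar\beta$ | $\kappa$ | Theorem 1 |
| $T=0$, $\bar\alpha=\bar\beta>1$ | $\kappa$ | Theorem 2 |
| $T=0$, $\bar\alpha=\bar\beta=1$, $\varrho<1/4$ | $\kappa$ | Theorem 3 |
| $T=0$, $\bar\alpha=\bar\beta=1$, $\varrho\ge1/4$ | $\sqrt\kappa$ | Theorems 4 and 5 |

The threshold comes from Eq. (6). Its second term oscillates, and can be made small by averaging over eigenvalues or over time. Its first term has the sign of $d$. For small $h$, this sign changes at $\varrho=1/4$.

### 4.1 Small or unequal caps

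**Theorem 1.** Suppose that $T>0$, or that $T=0$ and either $\bar\alpha<1$ or $\bar\alpha\ne\bar\beta$. For large $\kappa$, the one-dimensional instance $J(x)=\frac\mu2x^2$ satisfies

$$f(x^k)\ge(1-C/\kappa)^{2k}f(x^0)\quad\text{for all }k.$$

*Proof.* Let $x^0\ne0$, $h=h_0$ and $\omega_k=|v^k|/(h|x^k|)$. An accepted step has $v^{k+1}=(\alpha_k-h\beta_k)v^k-hx^k$, so

$$|v^{k+1}|\le h|x^k|\big(1+(\alpha_k+h\beta_k)\omega_k\big).\tag{7}$$

The same bound holds for a gradient step with $\alpha_k,\beta_k$ replaced by zero. It therefore suffices to bound $\omega_k$ by a constant.

Fix a constant $\Omega$, and let $h$ be small in terms of $\Omega$. As long as $\omega_k\le\Omega$, Eq. (7) gives $\omega_{k+1}\le\alpha_k\omega_k+2$ after an accepted step and $\omega_{k+1}\le2$ after a gradient step. In each case below, we deduce a bound independent of $\Omega$. Taking $\Omega$ larger than that bound closes the induction.

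If $T=0$ and $\bar\alpha<1$, then $\omega_k\le2/(1-\max\{\alpha_0,\bar\alpha\})$.

If $T>0$, the relative decrease at iteration $0$ is less than $2h<T$, so the second phase begins at once. At most one later accepted iteration has $\alpha_k>\alpha_{\max}$, and it has $\alpha_k\le t$. Hence $\omega_k$ is bounded.

Finally, let $T=0$, $\bar\alpha\ge1$ and $\bar\alpha\ne\bar\beta$. Within an epoch, $\omega_k\le4$ until $\alpha_k$ exceeds $1/2$. The update rule preserves $\beta_k\ge\min\{1,\bar\beta/\bar\alpha\}\alpha_k$, so both parameters reach their caps after a bounded number of further accepted steps. For an accepted step at the caps, the test and convexity give

$$\tfrac\varrho2|y-z|^2\le f(x^k)-f(x^{k+1})\le h|x^k||v^{k+1}|.$$

By Eq. (7), $\frac\varrho2(\bar\alpha-\bar\beta)^2\omega_k^2\le1+(\bar\alpha+\bar\beta)\omega_k$. This bounds $\omega_k$, and hence $\omega_{k+1}$. ∎

### 4.2 Equal caps above one

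Momentum above one increases the speed along a flat direction exponentially. It also amplifies a stiffer direction, which then forces frequent rejections.

**Theorem 2.** Let $T=0$ and $\bar\alpha=\bar\beta=b>1$. There is $s>0$, independent of $\kappa$, with the following property. For large $\kappa$, take $M=\operatorname{diag}(h_0,s)$ and any $x^0$ whose two coordinates have equal energy. Then

$$f(x^k)\ge\tfrac12(1-C/\kappa)^{2k}f(x^0)\quad\text{for all }k.$$

*Proof.* By Proposition 4(ii), any fixed number of initial tests in an epoch pass when the spectrum is small enough. Hence, for small $s$, the first epoch reaches the cap. Every later epoch then has $b_1=b/t$, passes the test with $j=1$, and has $b_j=b$ for $j\ge2$. Only two families $(p_j)$ occur, and all choices below are made for both.

For $b_j=b$ and $h=s$, the characteristic polynomial of Eq. (4) is

$$r^2-(1-s)(1+b)r+(1-s)b.$$

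Its roots $r_-<r_+$ tend to $1$ and $b$ as $s\to0$, and its value at $r=1$ is $s>0$. Thus $r_->1$ and $r_+^2>b$ for small $s$.

At a fixed index $j$ beyond which the momentum is constant, we have $0<p_{j+1}(s)<p_j(s)$ for small $s$. Therefore $p_{j+1}(s)\ne r_-p_j(s)$, and $p_j(s)/r_+^j$ has a nonzero limit as $j\to\infty$. Fix a small $s$ that is not a zero of any $p_j$. Then

$$\delta:=\inf_jp_j(s)^2>0,\qquad m_j(s)\le-c\,r_+^{2j}\quad\text{for large }j.$$

We choose four constants in order.

- Choose $n_1$ so that $|p_j(s)|\ge1$ for $j\ge n_1$.
- Choose $R_1>0$ so that $R_1|m_j(s)|<\frac12m_j'(0)$ for $j<n_1$.
- Put $R_0=\delta R_1$.
- Choose $n_2\ge n_1$ so that $2m_{n_2}'(0)+R_0m_{n_2}(s)<0$. This is possible because $r_+^2>b$.

For large $\kappa$ and all $j\le n_2$, we have

$$\tfrac12m_j'(0)\le m_j(h_0)/h_0\le2m_j'(0),\qquad 1-Ch_0\le p_j(h_0)\le1.$$

At the start of an epoch, put $R=E(\{s\})/(h_0E(\{h_0\}))$. The $j$-th test is $m_j(h_0)/h_0+Rm_j(s)\ge0$.

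Suppose that $R\ge R_0$. Then the first failed test has an index $n\le n_2$, and the next epoch starts with

$$R'=R\,p_n(s)^2/p_n(h_0)^2\ge R\,p_n(s)^2.$$

If $R\ge R_1$, then $R'\ge\delta R_1=R_0$. If $R<R_1$, then $n\ge n_1$, so $R'\ge R\ge R_0$.

Initially $R=1/h_0\ge R_0$. Hence every epoch has length at most $n_2$. Each full or partial epoch multiplies the first coordinate by at least $1-Ch_0$, which proves the theorem. ∎

### 4.3 Unit caps below the threshold

We now spread the energy over many eigenvalues, so that their oscillations cancel and no step is rejected.

**Theorem 3.** Let $T=0$, $\bar\alpha=\bar\beta=1$ and $\varrho<1/4$. For large $\kappa$ and every $k\ge1$, there are an instance in $\mathcal Q_1(\kappa)$ of dimension $k+1$ and a point $x^0\neq0$ such that the first $k$ iterations are accepted and

$$f(x^k)\ge c\,(k+1)^{-2}(1-\sigma\mu)^kf(x^0).$$

*Proof.* We use the polynomials of the first epoch, with $b_j=\min\{t^j\beta_0,1\}$.

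The numerator $p_{j_*}\cos^2\psi-p_{j_*+1}$ in the definition of $a$ is a polynomial in $\sin^2\psi$ that vanishes at zero. Hence $a$ and $B$ extend holomorphically near $\psi=0$, with

$$a(0)=1,\qquad B(\psi)=-2i\psi+O(\psi^2),\qquad B(-\bar\psi)=\overline{B(\psi)}.$$

In particular, $\Psi(s)=B(is)/s$ is real and smooth, and $\Psi(0)=2$.

Fix $\psi_1\in(0,1)$ so small that $\sin^2\psi_1\le1/\gamma$, $B$ is holomorphic near the disc $|\psi|\le\psi_1$, and

$$\Psi\ge1,\qquad |a|^2d\ge c\psi^2\qquad\text{on }[0,\psi_1].\tag{8}$$

The last inequality uses $\varrho<1/4$.

*Step 1: a measure without a spectral gap.* Let $w(\psi)=(\psi^2+\eta^2)^{-2}$ with $0<\eta\le\psi_1/2$. We show that, for small $\eta$,

$$\int_0^{\psi_1}m_j(\sin^2\psi)\,w(\psi)\,d\psi>0\quad\text{for all }j\ge0.\tag{9}$$

By symmetry,

$$2\int_0^{\psi_1}\operatorname{Re}(B\zeta^{2j})\,w\,d\psi=\int_{-\psi_1}^{\psi_1}B\zeta^{2j}w\,d\psi.$$

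Close the contour by the upper semicircle of radius $\psi_1$. On it, $|e^{2i\psi}|\le1$ and $e^{2i\psi}\ne1$, so $|\zeta|\le q<1$. The semicircle therefore contributes $O(q^{2j})$, uniformly in $\eta$. The double pole at $i\eta$ contributes

$$-\frac{\pi}{2\eta}\,\frac{d}{d\eta}\left[\Psi(\eta)\Big(\frac{1+e^{-2\eta}}2\Big)^{2j}\right].$$

The logarithmic derivative of the bracket is at most $C-cj$. Thus this contribution is nonnegative for large $j$, uniformly in $\eta$.

By Eq. (8) and $w\ge c$, the first term of Eq. (6) contributes at least

$$c\int_0^{\psi_1}\psi^2\cos^{2j}\psi\,d\psi\ge cj^{-3/2}.$$

This dominates $O(q^{2j})$. Hence Eq. (9) holds for all $j\ge j_1$, with $j_1$ independent of $\eta$.

For $j<j_1$, Proposition 4(ii) gives $m_j\ge c\psi^2-C\psi^4$. As $\eta\to0$, we have $\int\psi^2w\,d\psi\to\infty$, whereas $\int\psi^4w\,d\psi\le\psi_1$. This proves Eq. (9) for small $\eta$. We fix such an $\eta$.

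*Step 2: opening the gap.* Let $\sin^2\psi_0=h_0$, with $\kappa$ so large that $\psi_0\le\psi_1/2$. Let $E$ be the image under $h=\sin^2\psi$ of the measure

$$(1-\psi_0/\psi)\,w(\psi)\,d\psi\quad\text{on }[\psi_0,\psi_1].$$

Its total mass is at most $C$.

The function $U=Bw/\psi$ is smooth on $[0,\psi_1]$ and independent of $\psi_0$. Since $\zeta'=ie^{2i\psi}\ne0$, we may integrate by parts twice using $\zeta^{2j}=\frac{\zeta}{2j\zeta'}(\zeta^{2j})'$. The first boundary term at $\psi_0$ vanishes, so

$$\left|\int_{\psi_0}^{\psi_1}(\psi-\psi_0)U\zeta^{2j}d\psi\right|\le C\Big(\frac{\cos^{2j}\psi_1}{j}+\frac{\cos^{2j}\psi_0}{j^2}\Big)\le\frac{C(1-h_0)^j}{j^2}.\tag{10}$$

This bounds the contribution of the second term of Eq. (6).

For the first term, substitute $u=\psi^2-\psi_0^2$. We have $\psi(\psi-\psi_0)\ge u/2$ and $\cos^2\psi\ge(1-h_0)e^{-Cu}$. For $j\ge2/\psi_1^2$, we restrict the integral to $0\le u\le1/j$, where $\psi\le\psi_0+j^{-1/2}$. By Eq. (8), the first term contributes at least

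$$c\int_{\psi_0}^{\psi_1}\psi(\psi-\psi_0)\cos^{2j}\psi\,d\psi\ge\frac{c\,(1-h_0)^j}{j^2\,(\psi_0+j^{-1/2})}.\tag{11}$$

When $\psi_0+j^{-1/2}$ is below a fixed constant, the bound in Eq. (11) is at least twice the bound in Eq. (10). For large $\kappa$, this covers all indices beyond some $j_2$ independent of $\kappa$. For the finitely many remaining indices, $\int m_j\,dE$ converges to the positive number in Eq. (9) as $\kappa\to\infty$. Therefore, for large $\kappa$,

$$\int m_j\,dE\ge c\,(j+1)^{-2}(1-h_0)^j\quad\text{for all }j\ge0.\tag{12}$$

*Step 3: finite dimension.* By Proposition 1, some measure on $k+1$ points of $[h_0,1/\gamma]$ has the same moments as $E$ up to degree $2k+1$. Take it as the energy measure of $x^0$. The polynomials $m_0,\dots,m_{k-1}$ and $p_k^2$ have degree at most $2k$. Hence the first $k$ tests pass, and

$$f(x^k)=\int p_k^2\,dE\ge\int m_k\,dE.$$

Eq. (12) and $f(x^0)\le C$ complete the proof. ∎

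**Remark 2.** (i) Gradient descent satisfies $f(x^k)\le(1-\sigma\mu)^{2k}f(x^0)$. Thus, as $\varepsilon\to0$, the method in Theorem 3 needs asymptotically at least twice as many iterations in the worst case.

(ii) The proof also applies to $\rho_1=0$, which is the function-value restart test of [7], here used with unit cap.

### 4.4 Unit caps at or above the threshold

We first show that every rejection certifies progress. We then show that rejections cannot be postponed for long.

**Theorem 4.** Let $T=0$ and $\bar\alpha=\bar\beta=1$. On any instance in $\mathcal Q_1(\kappa)$, if $r$ of the first $k$ iterations are rejected, then $f(x^k)\le\kappa q^rf(x^0)$.

*Proof.* Put $\mathcal E_k=\|Mx^k\|^2+\|v^k\|_M^2$. Multiply Eq. (3) by $h$ and sum over an eigenbasis. Since $\beta_k\le1$, an accepted step has $\mathcal E_{k+1}\le\mathcal E_k$. A rejected step uses zero momentum, so

$$\mathcal E_k-\mathcal E_{k+1}\ge\|v^k\|_M^2+(1-1/\gamma)\|Mx^k\|_M^2.\tag{13}$$

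Consider a rejected trial, and put $g=My$ and $W=\|v^k\|_M$. The inequality $f(x^k)\le f(x^{k-1})$ gives $\langle Mx^k,v^k\rangle\le W^2/2$. Hence $f(y)\le f(x^k)+W^2$. We also have

$$f(x^+)=f(y)-\|g\|^2+\tfrac12\|g\|_M^2.$$

The failure of the test therefore implies

$$(1-2\varrho)\|g\|^2\le W^2+\tfrac12\|g\|_M^2.$$

Since $\|g-Mx^k\|\le W$ and $M\preceq I$, it follows that $\mathcal E_k\le C(W^2+\|Mx^k\|_M^2)$. By Eq. (13), $\mathcal E_{k+1}\le q\mathcal E_k$.

Finally, $2h_0f(x^k)\le\mathcal E_k$ and $\mathcal E_0\le2f(x^0)/\gamma$. ∎

**Theorem 5.** Let $T=0$, $\bar\alpha=\bar\beta=1$ and $\varrho\ge1/4$. On any instance in $\mathcal Q_1(\kappa)$, an epoch that starts at a nonzero point contains at most $C\sqrt\kappa$ accepted iterations with momentum one.

*Proof.* We construct a nonnegative combination of the $m_j$ that is negative on the whole spectrum.

*Step 1: the phase of $a$.* We claim that $\arg a=O(\psi)$ as $\psi\to0$, uniformly over all epochs. Put $\tau_j=p_{j-1}/p_j-1$. Then $\tau_1=h/(1-h)$, and Eq. (4) gives

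$$1+\tau_{j+1}=\frac1{(1-h)(1-b_j\tau_j)}.$$

If $0\le\tau_j\le\Omega h$ and $h$ is small in terms of $\Omega$, then $0\le\tau_{j+1}\le b_j\tau_j+2h$. We have $b_j\le1/t$ for $j<j_*$, and $b_j\le1$ always. By induction, $p_{j_*}>0$ and

$$0\le\tau_{j_*+1}\le\Big(\frac{2t}{t-1}+2\Big)h.$$

The claim now follows from the formula for $a$.

*Step 2: the weights.* Let $\Lambda$ be the maximum of $|1-\lambda\zeta^2|$ for $0\le h\le1/\gamma$. Fix an integer $\nu\ge7$ with

$$\nu\equiv3\pmod4,\qquad \Lambda\gamma^{2-\nu/2}\le\tfrac12.$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For an integer $l\ge2\nu+2$, define

$$w_j=\binom{j+\nu-1}{\nu-1}\chi(j/l),\qquad P(\xi)=\sum_{j=0}^{l-1}w_j\xi^j.$$

Up to degree $l/2$, the coefficients of $P$ are those of $(1-\xi)^{-\nu}$. So, up to that degree, the coefficients of $(1-\xi)^{\nu+1}P(\xi)$ are those of $1-\xi$. The other $O(l)$ coefficients are differences of order $\nu+1$ of a smooth function whose derivative of that order is $O(l^{-2})$. Hence

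$$P(\xi)=(1-\xi)^{-\nu}\big(1+\theta(\xi)\big),\qquad|\theta(\xi)|\le\frac{C}{l\,|1-\xi|}\qquad(|\xi|\le1,\ \xi\ne1).\tag{14}$$

*Step 3: the sign.* By Eq. (6),

$$S:=2\sum_{j=0}^{l-1}w_jm_{j_*+1+j}=|a|^2d\cos^2\psi\;P(\cos^2\psi)+\operatorname{Re}\big(B\zeta^2P(\zeta^2)\big).\tag{15}$$

Since $\varrho\ge1/4$, we have $d\le-h^2$, so the first term is negative. We also have $|1-\zeta^2|\ge|1-\zeta|=\sqrt h$.

As $\psi\to0$, both $1-\zeta^2$ and $1-\lambda\zeta^2$ equal $-2i\psi(1+O(\psi))$. Step 1 and $\nu\equiv3\pmod4$ give

$$B\zeta^2(1-\zeta^2)^{-\nu}=-|a|^2(2\psi)^{1-\nu}\big(1+O(\psi)\big).$$

Fix $\psi_2>0$ so that this $O(\psi)$ term has modulus at most $1/4$ for $\psi\le\psi_2$. Then take $l=\lceil C_1\sqrt\kappa\rceil$ with $C_1$ large. By Eq. (14), we obtain $|\theta(\zeta^2)|\le1/4$ for $h\ge h_0$, and $|\theta(\cos^2\psi)|\le1/4$ for $\psi\ge\psi_2$.

If $h\ge h_0$ and $\psi\le\psi_2$, the second term of Eq. (15) is also negative. If $\psi\ge\psi_2$ and $h\le1/\gamma$, the modulus of the second term divided by that of the first is at most

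$$\frac{\frac54\Lambda h^{-\nu/2}}{\frac34h^{2-\nu}}\le\tfrac53\Lambda\gamma^{2-\nu/2}<1.$$

Thus $S<0$ on $[h_0,1/\gamma]$, and $\int S\,dE<0$. By Proposition 4(i), the tests with indices $j_*+1,\dots,j_*+l$ cannot all pass. ∎

### 4.5 Iteration complexity

**Theorem 6.** Under Assumption 1, for large $\kappa$ and $0<\varepsilon\le\kappa^{-3}$,

$$K_1(\kappa,\varepsilon)=\begin{cases}\Theta\big(\sqrt\kappa\log(1/\varepsilon)\big),&\text{if }T=0,\ \alpha_{\rm rapid}=\beta_{\rm rapid}=1\text{ and }\sigma\rho_1\ge\frac14,\\[2pt] \Theta\big(\kappa\log(1/\varepsilon)\big),&\text{otherwise.}\end{cases}$$

*Proof.* Consider the first case. Suppose that $x^k\ne0$ and that $r$ of the first $k$ iterations are rejected. The nonnegative integer $\lceil\log_t(1/\beta_j)\rceil$ increases by one at each rejection. It decreases by one at each accepted iteration with momentum below one. Hence there are at most $r+C$ iterations of the latter kind.

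There are at most $r+1$ epochs, so Theorem 5 gives $k\le C\sqrt\kappa\,(r+1)$. By Theorem 4,

$$f(x^k)\le C\kappa\,e^{-ck/\sqrt\kappa}f(x^0).$$

This proves the upper bound. On each instance, $x^k=p(M)x^0$ for some polynomial $p$ of degree at most $k$ with $p(0)=1$. Proposition 2 gives the lower bound.

Now consider the other cases. At an accepted step,

$$\|Mx^+\|\le\|My\|+\|x^+-y\|=\|x^+-z\|+\|x^+-y\|.$$

The test then gives $f(x^k)-f(x^{k+1})\ge\frac\varrho2\|Mx^{k+1}\|^2\ge\varrho h_0f(x^{k+1})$. A rejected step has $f(x^{k+1})\le(1-h_0)^2f(x^k)$. This proves the upper bound.

By Theorems 1–3, the number $K=K_1(\kappa,\varepsilon)$ satisfies

$$c(K+1)^{-2}e^{-CK/\kappa}\le\varepsilon.$$

Suppose that $K\le c_1\kappa\log(1/\varepsilon)$ with $c_1\le1$. Since $\kappa\le\varepsilon^{-1/3}$, the left side is at least $c\,\varepsilon^{2/3+Cc_1}/\log^2(1/\varepsilon)$. This exceeds $\varepsilon$ when $c_1$ is a small constant and $\kappa$ is large, which is a contradiction. ∎

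## 5 Application to multiblock problems

For fixed $N$, PALM needs $O(\kappa\log(1/\varepsilon))$ iterations on $\mathcal Q_N(\kappa)$ [17]. We show that Algorithm 1 does not improve this order when $N\ge2$.

**Theorem 7.** Under Assumption 1, for $N\ge2$, large $\kappa$ and $0<\varepsilon\le\kappa^{-3}$,

$$K_N(\kappa,\varepsilon)\ge c\,\kappa\log(1/\varepsilon).$$

*Proof.* Appending uncoupled blocks that start at their minimizers does not change a run. By Theorem 6, it suffices to treat $N=2$, $T=0$ and unit caps. Put $h=1/\gamma$ and $\delta=1/\kappa$, and take

$$f(x_1,x_2)=\tfrac h2(x_1^2+x_2^2)-h(1-\delta)x_1x_2,\qquad x^0=(1,1).$$

Whatever the result of the test, each iteration has the form

$$x_1^+=(1-h)y_1+h(1-\delta)x_2,\qquad x_2^+=(1-h)y_2+h(1-\delta)x_1^+,$$

where $y=x+bv$ for some $b\in[0,1]$.

Define the seminorm $Q$ by $Q^2=h(x_1-x_2)^2+v_1^2+v_2^2$. For $\delta=0$, we apply Eq. (3) to each block, with the origin moved to the other coordinate. This gives

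$$Q^2-(Q^+)^2\ge h(v_1^2+v_2^2)+h^2(1-h)(y_1-x_2)^2\ge cQ^2.$$

For $\delta>0$, the new state differs from the one for $\delta=0$ by at most $C\delta(|x_2|+Q)$. Hence

$$Q^+\le qQ+C\delta(|x_2|+Q),\qquad|x_2^+|\ge|x_2|-Q^+.$$

Put $C'=2C/(1-q)$. For small $\delta$, these two inequalities preserve the condition $Q\le C'\delta|x_2|$. The condition holds initially, since $Q=0$. Therefore $|x_2^k|\ge(1-C'\delta)^k$.

Since $f(x)\ge\frac12h\delta\|x\|^2$ and $f(x^0)=h\delta$, we obtain $f(x^k)\ge\frac12(1-C'/\kappa)^{2k}f(x^0)$. ∎

## 6 Conclusion

In this paper, we determined, under Assumption 1, how far the dependence on $\kappa$ in the linear rate of IBPL⁺-TP can be improved on strongly convex quadratics. For one block, the method is optimally accelerated exactly when the second phase is off, both caps equal one and $\rho_1\ge\gamma L/4$. In all other cases, and whenever there are two or more blocks, its worst-case order is no better than that of PALM.

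The lower bounds carry over to every larger problem class. The accelerated upper bound is proved only for quadratics, and the example in Theorem 3 needs a dimension that grows with the number of iterations. We have not treated unequal growth factors or initial values, parameters tuned to $\kappa$, or the range $\sigma\rho_1\ge1/2$.
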